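\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dMA}{dMA}
\DeclareMathOperator{\wdMA}{wdMA}
\DeclareMathOperator{\dMC}{dMC}
\DeclareMathOperator{\dIMC}{dIMC}
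\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Samp}{Samp}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Id}{Id}

\title{Partial Intersections and the Doubly Exponential Cost of Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derhake, Devic, Hansen, Liu, and Sharan showed that the distance from a predictor to multicalibration on $k$ groups cannot be audited, but becomes $1$-Lipschitz in the ground truth once all intersections of the groups are included. Since there are exponentially many intersections, it is tempting to keep only those of at most $t$ groups. We ask: \emph{what does it cost to stop part of the way?}

We show that stopping halfway is doubly exponentially expensive, even for the weaker notion of distance to multiaccuracy. Let $B=\binom{k-1}{t}$ and $1\le t\le k-2$. Three quantities all lie between $2^{\Omega(B)}$ and $2^{O(B\log B)}$: the Lipschitz constant of this distance, its largest ratio to the worst-group bias, and the number of samples needed to audit it at constant accuracy. Auditing therefore needs $2^{\Omega(2^k/\sqrt k)}$ samples at $t=\lfloor k/2\rfloor$, although $O(2^k)$ suffice at $t=k$. The main tool is a Pascal rule for the ill-conditioning of polynomial interpolation on the Boolean cube.

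The same bounds hold for the integer weights needed by degree-$t$ polynomial threshold functions of $k$ variables. In particular, the largest weight needed at any degree lies between $2^{\Omega(2^k/\sqrt k)}$ and $2^{O(\sqrt k\,2^k)}$. This improves both ends of the range from $2^{\Omega(2^{2k/5})}$ to $2^{O(k2^k)}$ left by Podolskii (2013).
\end{abstract}

\tableofcontents

\section{Introduction}

Probabilistic predictions are often required to be reliable on many overlapping subpopulations at once. Multicalibration \citep{hebert2018} asks for calibration on every group in a collection. Multiaccuracy \citep{hebert2018,kim2019} asks only that the average prediction on each group be correct. Following the treatment of calibration by \citet{blasiok2023}, one can measure the failure of either property by how far the predictor must move in order to satisfy it.

\citet{derhake2025} studied when such distances can be audited from samples. The distance to multicalibration ($\dMC$) cannot, because it is discontinuous in the ground truth. Their remedy is to close the collection under intersections. The resulting distance ($\dIMC$) is $1$-Lipschitz, and it equals the metric obtained by smoothing out the discontinuities of $\dMC$. Auditing it, however, can take exponentially many samples in the number $k$ of groups. They therefore turn to the distance to multiaccuracy ($\dMA$). A construction based on Fibonacci numbers shows that $\dMA$ can exceed the worst-group bias by an exponential factor, and they leave its statistical auditability open.

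There is a natural middle ground between the original groups and all of their intersections. One can protect the intersections of at most $t$ groups, such as all pairs or triples of attributes (see, e.g., \citet{kearns2018} on subgroup fairness). The worst bias over these sets can be estimated to constant accuracy from $O(t\log k)$ samples. For multicalibration, truncation gives no new metric, since by the results above smoothing leads back to $\dIMC$ for every $t\ge1$. For multiaccuracy it gives a hierarchy of distances, whose bottom ($t=0$) and top ($t=k$) are both $1$-Lipschitz. We ask:
\begin{center}\emph{
(1) How much of the Lipschitz guarantee survives when only $t$-wise intersections are included?\\
(2) How many samples does it take to audit each level of this hierarchy?}
\end{center}
We answer both questions at every level, up to a logarithmic factor in the exponent. The answers are governed by the same quantity as a classical question in circuit complexity, namely how large the weights of a polynomial threshold function must be. Our bounds improve on what was known for that question as well.

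\subsection{Notation and Background}

We work in the setting of \citet{derhake2025}. The domain $\CX$ is finite, and a predictor is a map $f:\CX\to[0,1]$. A sample $(\x,\y)\sim\CD$ consists of a point $\x$ drawn from a fully supported marginal and a label $\y\sim\mathrm{Ber}(p^*(\x))$, where $p^*$ is the \emph{ground truth}. Distances are $\ell_1(f,g):=\E|f(\x)-g(\x)|$. Logarithms are to base two. Asymptotic notation hides absolute constants unless a parameter is declared fixed.

\begin{definition}[Partial Intersections]
For groups $\CC=\{S_1,\dots,S_k\}$ and $0\le t\le k$, let
\[
\CI_t(\CC):=\Big\{\bigcap_{i\in T}S_i \;:\; T\subseteq[k],\ |T|\le t\Big\},
\]
where the empty intersection is $\CX$.
\end{definition}

\begin{definition}[Worst-group Bias and Distance to Multiaccuracy \citep{derhake2025}]
For a predictor $f$, let
\[
\wdMA_t(f):=\max_{S\in\CI_t(\CC)}\big|\E[(\y-f(\x))\one_S(\x)]\big|,
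\qquad
\dMA_t(f):=\min_{g\,:\,\wdMA_t(g)=0}\ell_1(f,g).
\]
We call $f$ \emph{multiaccurate} if $\wdMA_t(f)=0$. We call it \emph{multicalibrated} if $\E[(\y-v)\one_S(\x)\one\{f(\x)=v\}]=0$ for all $v$ and all $S\in\CI_t(\CC)$. We write $\dMA_{t,p}$ when the ground truth $p$ needs to be displayed.
\end{definition}

We measure the quality of level $t$ in three ways. Each is a worst case over domains, distributions, predictors, and collections of $k$ groups.

\begin{definition}[Costs of a Level]\label{def:costs}
\leavevmode
\begin{enumerate}
\item $\Lip(k,t)$ is the least $L$ for which $|\dMA_{t,p}(f)-\dMA_{t,p'}(f)|\le L\cdot\ell_1(p,p')$ always holds, with the marginal held fixed.
\item $\Gap(k,t)$ is the least $L$ for which $\dMA_t(f)\le L\cdot\wdMA_t(f)$ always holds.
\item $\Samp(k,t)$ is the least number of samples with which an auditor who knows $f$ and $\CC$ can distinguish $\dMA_t(f)=0$ from $\dMA_t(f)\ge1/4$ with probability at least $2/3$.
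\end{enumerate}
\end{definition}

\paragraph{Polynomials on the Cube.}
Let $Q_k:=\{0,1\}^k$, and let $c(x)\in Q_k$ record which of the groups contain $x$. The sets $c^{-1}(w)$ are the \emph{cells}. Let $V_{k,t}$ be the space of real functions on $Q_k$ spanned by the monomials $w^T:=\prod_{i\in T}w_i$ with $|T|\le t$. The indicator of $\bigcap_{i\in T}S_i$ is $c(x)^T$, so
\begin{equation}\label{eq:ma}
g\text{ is multiaccurate}\iff \E[(\y-g(\x))\,h(c(\x))]=0\quad\text{for all }h\in V_{k,t}.
\end{equation}
The characters $\chi_T(w):=\prod_{i\in T}(1-2w_i)$ are orthonormal under $\ip FG:=2^{-k}\sum_wF(w)G(w)$, and those with $|T|\le t$ span $V_{k,t}$. Throughout, we write
\[
B:=\binom{k-1}{t},\qquad \tau:=\min\{t,\ k-1-t\}.
\]
For $1\le t\le k-2$ we have $B\ge k-1$ and $\log B=\Theta(\tau\log(k/\tau))$.

\subsection{Summary of Contributions}

\paragraph{The Cost of Every Level.}
In Theorem~\ref{thm:main}, we show that the three costs of Definition~\ref{def:costs} all lie between $2^{\Omega(B\log(k/\tau))}$ and $2^{O(B\log B)}$. Their logarithms thus follow a row of Pascal's triangle, rising until $t\approx k/2$ and then falling symmetrically. The table shows some special cases. Its last row comes from Proposition~\ref{prop:converse}.
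\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Level $t$ & Lipschitz constant & Samples to audit\\
\hline
fixed $t\ge1$ & $k^{\Theta(k^t)}$ & $k^{\Theta(k^t)}$\\
$\lfloor k/2\rfloor$ & $2^{2^{k\pm O(\log k)}}$ & $2^{2^{k\pm O(\log k)}}$\\
$k-s$, for fixed $s\ge2$ & $k^{\Theta(k^{s-1})}$ & $k^{\Theta(k^{s-1})}$\\
$k$ & $1$ & $O(2^k)$\\
\hline
\end{tabular}
\end{center}
For large $k$, every level $1\le t\le k-2$ is harder to audit than the full intersection closure. The effect is already large for small parameters. With $20$ groups and their intersections of order at most three, at least $2^{105}$ samples are needed.

\paragraph{A Simple Hard Instance.}
The lower bound holds even if the auditor knows the marginal, every cell has mass at least $2^{-k-1}$, and the ground truth is one of two known Boolean functions (Proposition~\ref{prop:hard}). Under one of these functions the audited predictor is perfectly \emph{multicalibrated}. The bound therefore applies to every notion between multiaccuracy and multicalibration.

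\paragraph{A Pascal Rule.}
Standard arguments reduce all three costs to the worst condition number $\Lambda(k,t)$ of degree-$t$ interpolation on the cube. Our technical contribution is to estimate this number (Theorem~\ref{thm:lambda}). The key step is Lemma~\ref{lem:pascal}. It places ill-conditioned sets of degrees $t$ and $t-1$ on opposite faces of a cube, in such a way that their amplification factors \emph{multiply}. This uses one additional variable and no additional degree. Starting from a single six-point example, it already gives the bound $2^{\binom{k-5}{t-1}}$.

\paragraph{Weights of Threshold Functions.}
In Theorem~\ref{thm:weights}, we obtain the same two-sided bounds for the integer weights of degree-$t$ threshold functions. This determines the maximum weight over all degrees to be $2^{2^{k\pm O(\log k)}}$. It also gives the exact order of the exponent when $k-t\ge 2$ is fixed.

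\subsection{Related Work}

The closest work on auditing is \citet{derhake2025}. Their Fibonacci instance uses $K$ specially designed groups and separates $\dMA$ from $\wdMA$ by a factor $\Omega(\phi^{K/2})$, where $\phi$ is the golden ratio. For fixed $t$, the collection $\CI_t(\CC)$ has $K=\Theta(k^t)$ groups, and the true factor is $K^{\Theta(K)}$. They also prove an $\Omega(2^{k/2})$ sample lower bound for $\dIMC$, but give none for $\dMA$. In other directions, \citet{qiao2026} studies the hardness of calibration distance for a single group, and \citet{collina2026} study the sample complexity of learning approximately multicalibrated predictors.

The closest work technically concerns threshold weights. In degree one, the upper bound $k^{O(k)}$ of \citet{muroga1961} was matched by \citet{hastad1994}. \citet{alonvu1997} extended H\aa stad's construction to ill-conditioned $0/1$ matrices, and we use their theorem to obtain the factor $\log(k/\tau)$. For fixed $t$, \citet{podolskii2009} proved the tight bound $k^{\Omega(k^t)}$, and \citet{babai2010} gave another proof. The first row of our table can also be deduced from those results and Section~\ref{sec:interp}. For growing degree, the best bounds we know of are in \citet{podolskii2013}. He proves that some degree requires weight $2^{\Omega(2^{2k/5})}$, and records $2^{O(k2^k)}$ as the best upper bound. Podolskii's constructions chain many amplification steps together, as ours does. They spend a separate block of variables on each unit of degree, which the Pascal rule avoids. His functions are explicit, whereas ours depend on translations chosen by averaging.

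The reductions in Section~\ref{sec:interp} are built from known ideas. The hard instance uses the argument of \citet{chow1961} and \citet{bruck1990} that a threshold function is determined by its low-degree moments. (\citet{dk2019} prove a robust version of that fact for the uniform marginal.) The converse is an error bound in the style of \citet{hoffman1952}. Up to a factor of $2^k$, our $\Lambda(k,t)$ is the \emph{circuit imbalance} of $V_{k,t}$. See \citet{env2021} for this parameter, its self-duality, and its relation to subdeterminants and Hoffman bounds. Finally, the decomposition behind the Pascal rule is the $(u\mid u+v)$ construction of \citet{plotkin1960}, familiar from Reed--Muller codes.

\section{An Interpolation Approach to Partial Intersections}\label{sec:interp}

In Section~\ref{subsec:main}, we state the main theorem and define the condition number that drives it. In Section~\ref{subsec:hard}, we turn an ill-conditioned interpolation problem into a hard auditing instance. In Section~\ref{subsec:converse}, we show that no other instance is much harder.

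\subsection{The Main Theorem and the Interpolation Constant}\label{subsec:main}

\begin{theorem}\label{thm:main}
Let $k\ge6$ and $1\le t\le k-2$. Each of $\Lip(k,t)$, $\Gap(k,t)$, and $\Samp(k,t)$ lies between
\[
2^{\Omega(B\log(k/\tau))}\qquad\text{and}\qquad 2^{O(B\log B)}.
\]
If $t\le k-4$, each is at least $2^{\binom{k-5}{t-1}}$.
\end{theorem}

The two exponents differ by a factor of $O(\tau)$. They have the same order when $t$ or $k-t$ is bounded, and we do not close the gap in general. The proof is completed in Section~\ref{subsec:complete}.

\begin{definition}[Interpolation Constant]
A set $Z\subseteq Q_k$ is \emph{$t$-interpolating} if every function on $Z$ has exactly one extension in $V_{k,t}$. For $F:Q_k\to\R$, we then write $\Pi_ZF$ for the element of $V_{k,t}$ that agrees with $F$ on $Z$. We define
\[
\Lambda(k,t):=\max_{Z}\ \max_{\|F\|_\infty\le1}\|\Pi_ZF\|_\infty,
\]
where $Z$ ranges over all $t$-interpolating sets.
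\end{definition}

In the language of approximation theory, this is the largest Lebesgue constant of any set of nodes. It is always at least $1$, and $\Lambda(k,0)=\Lambda(k,k)=1$.

\subsection{From Ill-Conditioned Sets to Hard Instances}\label{subsec:hard}

A large value of $\Lambda$ gives a linear dependency among cells in which one cell has a tiny coefficient. We use the coefficients as probabilities. The label of one very rare individual then decides whether the errors of all the others cancel.

\begin{proposition}\label{prop:hard}
Suppose that $\Lambda:=\Lambda(k,t)>1$, and let $\eta:=1/(2\Lambda+2)$. There exist a domain with $k$ groups, a marginal, a predictor $f$, and ground truths $p_0,p_1:\CX\to\{0,1\}$ such that:
\begin{enumerate}
\item Every cell has mass at least $2^{-k-1}$, and $\ell_1(p_0,p_1)=\eta$.
\item Under $p_0$, the predictor $f$ is multicalibrated on $\CI_t(\CC)$.
\item Under $p_1$, we have $\wdMA_t(f)=\eta$ and $\dMA_t(f)=1/4$.
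\end{enumerate}
Consequently, each of $\Lip(k,t)$, $\Gap(k,t)$, and $\Samp(k,t)$ is at least $\Lambda/2$.
\end{proposition}

\begin{proof}
Choose a set $Z$ and a point $q$ at which $\Lambda$ is attained. Then $(\Pi_ZF)(q)=\sum_{w\in Z}\lambda_wF(w)$ for coefficients with $\sum_w|\lambda_w|=\Lambda$. Since $\Lambda>1$, we have $q\notin Z$. Put $z(w):=\lambda_w$ on $Z$, $z(q):=-1$, and $z:=0$ elsewhere. Then
\begin{equation}\label{eq:dependency}
\sum_wz(w)u(w)=0\quad\text{for all }u\in V_{k,t},\qquad\text{and}\qquad\sum_w|z(w)|=\Lambda+1.
\end{equation}
Let $h\in V_{k,t}$ take the value $\sgn(\lambda_w)$ at each $w\in Z$, with $\sgn(0):=1$. Then $h(q)=\Lambda$. Thus $h$ is nonzero on the support of $z$, and there it has the same sign as $z$ except at $q$.

\paragraph{The instance.}
Each cell $w\in Q_k$ contains a \emph{background} individual of mass $2^{-k-1}$, on whom
\[
f=p_0=p_1=\one\{h(w)>0\}.
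\]
Each cell with $z(w)\ne0$ also contains a \emph{core} individual of mass $\eta|z(w)|$, on whom
\[
f=\tfrac12,\qquad p_0=\one\{z(w)>0\},\qquad p_1=\one\{h(w)>0\}.
\]
The group $S_i$ is the union of the cells with $w_i=1$. The core and the background each have mass $1/2$. The two ground truths differ only on the core individual of cell $q$, whose mass is $\eta$. This proves (1).

\paragraph{The first ground truth.}
On the level sets $f=0$ and $f=1$ we have $f=p_0$. The level set $f=1/2$ is the core. Its total residual inside $\bigcap_{i\in T}S_i$ is $\frac\eta2\sum_wz(w)w^T$, which vanishes for $|T|\le t$ by \eqref{eq:dependency}. This proves (2).

\paragraph{The second ground truth.}
Passing from $p_0$ to $p_1$ adds $\eta$ to the residual of each set that contains cell $q$, and leaves the other residuals at zero. Hence $\wdMA_t(f)=\eta$. Now let $g$ be multiaccurate under $p_1$. Since $p_1=\one\{h\circ c>0\}$ everywhere, we have $(p_1(x)-g(x))h(c(x))\ge0$ for every $x$. By \eqref{eq:ma}, this expression has mean zero. Therefore $g=p_1$ wherever $h\circ c\ne0$, and in particular on the whole core. It follows that $\ell_1(f,g)\ge1/4$, with equality for $g=p_1$. This proves (3).

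\paragraph{The three costs.}
Both $\Lip(k,t)$ and $\Gap(k,t)$ are at least $1/(4\eta)\ge\Lambda/2$. The laws of $m$ samples under $p_0$ and $p_1$ are within total variation distance $m\eta$. A test with success probability $2/3$ needs this distance to be at least $1/3$. Hence $m\ge1/(3\eta)\ge\Lambda/2$.
\end{proof}

\begin{remark}[Scope of the Lower Bound]
The sample bound applies to every metric that is at least $\dMA_t$ and vanishes on predictors multicalibrated on $\CI_t(\CC)$. It is also unaffected by two relaxations that \citet{derhake2025} suggest in connection with their lower bound for $\dIMC$. Restricting the ground truth to a class of small VC dimension does not help, because the class $\{p_0,p_1\}$ has VC dimension one. Drawing several labels per individual does not help, because the labels are deterministic.
\end{remark}

\subsection{A Converse}\label{subsec:converse}

The converse rests on the classical vertex argument of \citet{muroga1961}. We record it in a form that we will use again in Section~\ref{sec:weights}.

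\begin{lemma}\label{lem:margin}
Let $\sigma:Q_k\to\{\pm1\}$ be the sign of a nowhere-zero element of $V_{k,t}$. Then some $h\in V_{k,t}$ satisfies $1\le\sigma(w)h(w)\le\Lambda(k,t)$ for all $w$. Moreover, for every $h\in V_{k,t}$, the absolute values of the monomial coefficients sum to at most $3^k\|h\|_\infty$.
\end{lemma}

\begin{proof}
The polyhedron $\{h\in V_{k,t}:\sigma(w)h(w)\ge1\text{ for all }w\}$ is nonempty and contains no line, so it has a vertex $h$. At this vertex, $\dim V_{k,t}$ linearly independent constraints are tight. The corresponding points form a $t$-interpolating set $Z$, and $h=\Pi_Z\sigma$. Hence $\|h\|_\infty\le\Lambda(k,t)$. For the second claim, the coefficient of $w^T$ is a signed sum of $2^{|T|}$ values of $h$, and $\sum_T2^{|T|}=3^k$.
\end{proof}

\begin{proposition}\label{prop:converse}
Let $0\le t\le k$ and $\Lambda:=\Lambda(k,t)$. Then $\Lip(k,t)\le\Lambda$ and $\Gap(k,t)\le3^k\Lambda$. Moreover, $O(2^k\Lambda^2/\eps^2)$ samples of $(c(\x),f(\x),\y)$ suffice to estimate $\dMA_t(f)$ to within $\eps\in(0,1)$ with probability at least $2/3$. In particular, $\Samp(k,t)=O(2^k\Lambda^2)$.
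\end{proposition}

\noindent The proof is in Appendix~\ref{appx:converse}. It remains to determine how large $\Lambda(k,t)$ is.

\section{A Pascal Rule for Ill-Conditioning}\label{sec:pascal}

This section proves our main technical result. In Section~\ref{subsec:gain}, we introduce a variant of $\Lambda$ that can be multiplied. In Section~\ref{subsec:seeds}, we supply starting values and solve the resulting recurrence. In Section~\ref{subsec:upper}, we prove the upper bound by evaluating a Gram determinant.

\begin{theorem}\label{thm:lambda}
Let $k\ge6$ and $1\le t\le k-2$. Then
\[
2\cdot2^{\Omega(B\log(k/\tau))}\le\Lambda(k,t)\le2^kB^{2B},
\]
and $\Lambda(k,t)\ge4$. If $t\le k-4$, then $\Lambda(k,t)\ge2\cdot2^{\binom{k-5}{t-1}}$.
\end{theorem}

\subsection{Multiplying Gains Across Opposite Faces}\label{subsec:gain}

To compose two ill-conditioned sets, we need to know which input each one amplifies and where the output appears. We therefore track a single Fourier coefficient. The input is a character whose degree is one too high, and the output is a coefficient of top degree.

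\begin{definition}[Gain]
For $0\le t\le k-1$, let
\[
R(k,t):=\tfrac12\max\big|\ip{\Pi_Z\chi_U}{\chi_T}\big|,
\]
where the maximum is over $t$-interpolating sets $Z\subseteq Q_k$ and sets $T,U\subseteq[k]$ with $|T|=t$ and $|U|=t+1$.
\end{definition}

We do not require $T\subset U$. A Fourier coefficient is bounded by the supremum norm, so
\begin{equation}\label{eq:RL}
\Lambda(k,t)\ge2R(k,t).
\end{equation}

\begin{lemma}[Pascal Rule]\label{lem:pascal}
For $1\le t\le k-1$,
\[
R(k+1,t)\ \ge\ \max\big\{R(k,t)\,R(k,t-1),\ \ R(k,t),\ \ R(k,t-1)\big\}.
\]
\end{lemma}

The idea is as follows. On the first face, interpolation turns a character of degree $t+1$ into a polynomial with a large coefficient of degree $t$. The restrictions of a degree-$t$ polynomial to opposite faces have the same degree-$t$ part. On the second face, this large term must therefore be compensated by a polynomial of degree $t-1$, which amplifies it again. The difficulty is that the remaining terms, over which we have no control, might cancel the effect. We rule this out by translating the second set.

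\begin{proof}
Let $Z_0$ be a $t$-interpolating set and $Z_1$ a $(t-1)$-interpolating set in $Q_k$, attaining $R(k,t)$ and $R(k,t-1)$. After permuting the coordinates of $Z_1$, we may assume that its input character is the output character of $Z_0$. That is, there are sets $U,T,J\subseteq[k]$ of sizes $t+1$, $t$, and $t-1$ with
\[
\big|\ip{\Pi_{Z_0}\chi_U}{\chi_T}\big|=2R(k,t),\qquad\big|\ip{\Pi_{Z_1}\chi_T}{\chi_J}\big|=2R(k,t-1).
\]
For $\theta\in Q_k$, let $Z_1\oplus\theta$ be the translate of $Z_1$ by $\theta$ modulo two. Translation by $\theta$ multiplies each character $\chi_G$ by $\chi_G(\theta)$, so it preserves $V_{k,t-1}$. Hence $Z_1\oplus\theta$ is $(t-1)$-interpolating, and its operator $\Pi_\theta:=\Pi_{Z_1\oplus\theta}$ satisfies
\begin{equation}\label{eq:translate}
\ip{\Pi_\theta\chi_G}{\chi_J}=\chi_G(\theta)\,\chi_J(\theta)\,\ip{\Pi_{Z_1}\chi_G}{\chi_J}\qquad\text{for all }G\subseteq[k].
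\end{equation}

\paragraph{The combined set.}
Write the points of $Q_{k+1}$ as $(w,s)$, and let
\[
Z:=\big(Z_0\times\{0\}\big)\cup\big((Z_1\oplus\theta)\times\{1\}\big).
\]
Every element of $V_{k+1,t}$ can be written uniquely as $u(w)+s\,v(w)$ with $u\in V_{k,t}$ and $v\in V_{k,t-1}$. It agrees with a function $F$ on $Z$ if and only if
\begin{equation}\label{eq:uv}
u=\Pi_{Z_0}F(\cdot,0)\qquad\text{and}\qquad v=\Pi_\theta\big(F(\cdot,1)-u\big).
\end{equation}
Thus $Z$ is $t$-interpolating for every $\theta$. Since $s=(1-\chi_{\{k+1\}})/2$ and $v$ has degree less than $t$,
\begin{equation}\label{eq:coeffs}
\ip{\Pi_ZF}{\chi_T}=\ip u{\chi_T},\qquad\ip{\Pi_ZF}{\chi_{J\cup\{k+1\}}}=-\tfrac12\ip v{\chi_J}.
\end{equation}
Both $T$ and $J\cup\{k+1\}$ have size $t$, so either can serve as the output in the definition of $R(k+1,t)$.

\paragraph{The product.}
Take $F=\chi_U$. By \eqref{eq:uv}, we have $v=\Pi_\theta e$, where $e:=\chi_U-\Pi_{Z_0}\chi_U$ does not depend on $\theta$. Expanding $e$ in characters and applying \eqref{eq:translate} gives
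\[
\ip v{\chi_J}=\chi_J(\theta)\,\Phi(\theta),\qquad\text{where}\qquad
\Phi(\theta):=\sum_{G\subseteq[k]}\ip e{\chi_G}\,\ip{\Pi_{Z_1}\chi_G}{\chi_J}\,\chi_G(\theta).
\]
This is the Fourier expansion of $\Phi$ as a function of $\theta$. Because $U\ne T$, we have $|\ip e{\chi_T}|=2R(k,t)$. The coefficient of $\Phi$ at $T$ therefore has absolute value $4R(k,t)R(k,t-1)$, and so some $\theta$ satisfies
\[
|\Phi(\theta)|\ge4R(k,t)R(k,t-1).
\]
For this $\theta$, the second identity in \eqref{eq:coeffs} gives $R(k+1,t)\ge R(k,t)R(k,t-1)$.

\paragraph{The individual factors.}
With $F=\chi_U$, the first identity in \eqref{eq:coeffs} gives $R(k+1,t)\ge R(k,t)$. Finally, take $\theta=0$ and $F=\chi_{T\cup\{k+1\}}$. Then \eqref{eq:uv} gives $u=\chi_T$ and $v=-2\Pi_{Z_1}\chi_T$. The second identity in \eqref{eq:coeffs} now gives $R(k+1,t)\ge R(k,t-1)$.
\end{proof}

The upper half of the hierarchy mirrors the lower half. The next lemma expresses the usual duality between degrees $t$ and $k-1-t$. Its proof is in Appendix~\ref{appx:dual}.

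\begin{lemma}\label{lem:dual}
Let $0\le t\le k-1$, let $Z$ be $t$-interpolating, and let $P$ denote multiplication by $\chi_{[k]}$. Then the complement $Z^c$ is $(k-1-t)$-interpolating, and $\Pi_{Z^c}=P(\Id-\Pi_Z)^*P$. In particular, $R(k,t)=R(k,k-1-t)$.
\end{lemma}

Both lemmas become simpler after a change of indices. For integers $a,b\ge0$, define
\[
M(a,b):=\max\{0,\ \log R(a+b+1,\,a)\}.
\]
Here $a=t$ and $b=k-1-t$, so that $B=\binom{a+b}{a}$ and $\tau=\min\{a,b\}$.

\begin{corollary}\label{cor:M}
The function $M$ is nonnegative and symmetric. For all $a,b\ge1$, it satisfies
\[
M(a,b)\ge M(a,b-1)+M(a-1,b).
\]
\end{corollary}

\begin{proof}
Symmetry follows from Lemma~\ref{lem:dual}. For the recurrence, apply Lemma~\ref{lem:pascal} with $k=a+b$ and $t=a$. Use the product if both terms on the right are positive, and a single factor if only one is.
\end{proof}

\subsection{Seeding the Recurrence}\label{subsec:seeds}

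Our starting values come from degree one. One of them is elementary, and the others rely on the following result.

\begin{theorem}[\citet{alonvu1997}]\label{thm:av}
Let $\xi(j)$ be the largest absolute value of an entry of the inverse of an invertible $j\times j$ matrix with entries in $\{0,1\}$. Then $\xi(j)=j^{(1/2+o(1))j}$.
\end{theorem}

\begin{lemma}\label{lem:seeds}
We have $M(1,3)\ge1$, and $M(1,j)\ge\log\xi(j)$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Suppose that $Z\subseteq Q_k$ is $1$-interpolating, and that $w_i$ has coefficient $\alpha$ in $\Pi_Z(w_1w_2)$ for some $i\ge3$. Since $\chi_{\{1,2\}}=1-2w_1-2w_2+4w_1w_2$, we get $\ip{\Pi_Z\chi_{\{1,2\}}}{\chi_{\{i\}}}=-2\alpha$. Hence $R(k,1)\ge|\alpha|$.

For the first claim, take $k=5$ and
\[
Z=\{10000,\ 01000,\ 11000,\ 00100,\ 00010,\ 10111\}.
\]
The values at the first three points determine the constant term and the coefficients of $w_1$ and $w_2$. Each later point determines one more coefficient. So $Z$ is $1$-interpolating, and one checks that
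\[
\Pi_Z(w_1w_2)=-1+w_1+w_2+w_3+w_4-2w_5.
\]
Thus $R(5,1)\ge2$.

For the second claim, let $A$ be a $j\times j$ zero-one matrix with rows $A_1,\dots,A_j$ and with $|(A^{-1})_{il}|=\xi(j)$. Take $k=j+2$. Let $Z$ consist of the points $(0,0,\mathbf 0)$, $(1,0,\mathbf 0)$, $(0,1,\mathbf 0)$, and $(1,1,A_l)$, together with $(0,0,A_r)$ for all $r\ne l$. This set is $1$-interpolating because $A$ is invertible. The function $w_1w_2$ equals one at $(1,1,A_l)$ and zero on the rest of $Z$. The coefficients of $w_3,\dots,w_k$ in its interpolant therefore form the $l$th column of $A^{-1}$. Hence $R(j+2,1)\ge\xi(j)$.
\end{proof}

\begin{proposition}\label{prop:lower}
For $a\ge1$ and $b\ge3$, we have $M(a,b)\ge\binom{a+b-4}{a-1}$. If in addition $a\le b$, then
\[
M(a,b)=\Omega\left(\binom{a+b}{a}\log\frac{a+b+1}{a}\right).
\]
\end{proposition}

\begin{proof}
Corollary~\ref{cor:M} and Lemma~\ref{lem:seeds} give $M(a,b)\ge M(1,3)\ge1$. This is the first claim when $a=1$ or $b=3$. The other cases follow by induction from the recurrence and Pascal's identity.

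For the second claim, write $n=a+b$, $k=n+1$, and $B=\binom na$. Note that $k\le3b$. By Theorem~\ref{thm:av}, there is a constant $s_0\ge2$ such that $\log\xi(j)\ge\frac14j\log j$ for all $j\ge s_0$. Let $s:=\lfloor b/(2a)\rfloor-1$, so that $k/a\le6(s+2)$.

\textbf{Case 1: $s<s_0$.} Here $k/a=O(1)$. Since $b\ge\max\{3,n/2\}$, the first claim gives
\[
M(a,b)\ge\binom{n-4}{a-1}=B\cdot\frac{a\,b(b-1)(b-2)}{n(n-1)(n-2)(n-3)}\ge\frac{a}{36n}\,B=\Omega\big(B\log(k/a)\big).
\]

\textbf{Case 2: $s\ge s_0$.} Let $\gamma:=\frac14\log s$. We claim that
\[
M(i,j)\ge\gamma\binom{i+j-s-1}{i}\qquad\text{for all }i\ge1\text{ and }j\ge s.
\]
For $j=s$, the right side is zero. For $i=1$, it is $\gamma(j-s)\le\log\xi(j)$, so Lemma~\ref{lem:seeds} applies. The other cases again follow by induction. Taking $(i,j)=(a,b)$, we obtain
\[
M(a,b)\ge\gamma B\prod_{i=1}^a\Big(1-\frac{s+1}{b+i}\Big)\ge\gamma B\Big(1-\frac{a(s+1)}{b}\Big)\ge\frac{\gamma B}{2}.
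\]
Finally, $k/a\le12s\le s^5$, so $\gamma\ge\frac1{20}\log(k/a)$.
\end{proof}

\subsection{A Nearly Matching Upper Bound}\label{subsec:upper}

The usual upper bound combines Cramer's rule with Hadamard's inequality. It depends on the dimension of $V_{k,t}$, which keeps growing with $t$. To obtain a bound in terms of $B$, we instead compute the sum of the squares of all maximal minors.

\begin{proposition}\label{prop:upper}
For $0\le t\le k$, we have $\Lambda(k,t)\le2^k\cdot2^{kB/2}$. For $1\le t\le k-2$, we also have $\Lambda(k,t)\le2^kB^{2B}$.
\end{proposition}

\begin{proof}
View $\Pi_Z$ as a matrix indexed by $Q_k\times Q_k$. Since $\Lambda(k,t)$ is the largest absolute row sum of such a matrix, it suffices to bound the entries by $2^{kB/2}$ and by $B^{2B}$, respectively.

Let $N:=\dim V_{k,t}$, and let $A$ be the $N\times2^k$ matrix with entries $w^T$, for $|T|\le t$ and $w\in Q_k$. Let $\Delta$ be the largest absolute value of an $N\times N$ minor of $A$. By Cramer's rule, each nonzero entry of $\Pi_Z$ is a ratio of two such minors. The denominator is a nonzero integer, so the entry has absolute value at most $\Delta$.

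The monomial $w^T$ equals $(-1/2)^{|T|}\chi_T$ plus a combination of characters indexed by proper subsets of $T$. The characters are orthogonal and have squared Euclidean length $2^k$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:gram}
\Delta^2\le\sum_{|Z|=N}(\det A_Z)^2=\det(AA^\top)=\prod_{|T|\le t}2^{k-2|T|}=2^{kB}.
\end{equation}
The last equality holds because the terms $(k-2j)\binom kj=k\binom{k-1}{j}-k\binom{k-1}{j-1}$ telescope. This proves the first bound. For the second, we distinguish three ranges.

\textbf{Case 1: $t\le k/4$.} For $j\le t$ we have $\binom k{j-1}\le\frac13\binom kj$, so $N\le\frac32\binom kt\le2B$. Hadamard's inequality gives $\Delta\le N^{N/2}\le(2B)^B\le B^{2B}$.

\textbf{Case 2: $k/4<t\le(k-1)/2$.} Here $B\ge\binom{2t}{t}\ge2^{k/4}$, so $\Delta\le2^{kB/2}\le B^{2B}$.

\textbf{Case 3: $t>(k-1)/2$.} The diagonal entries of $\Pi_Z$ are $0$ or $1$. By Lemma~\ref{lem:dual}, its other entries are, up to sign, entries of $\Pi_{Z^c}$. The set $Z^c$ is $(k-1-t)$-interpolating, and this degree has the same value of $B$. The previous cases therefore apply.
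\end{proof}

\subsection{Completing the Proofs of Theorems~\ref{thm:main} and~\ref{thm:lambda}}\label{subsec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:lambda}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bounds, let $M:=M(t,k-1-t)$, which equals $M(\tau,k-1-\tau)$ by symmetry. Since $k\ge6$, we have $k-1-\tau\ge3$. Proposition~\ref{prop:lower} gives $M\ge1$ and $M=\Omega(B\log(k/\tau))$. When $t\le k-4$, it also gives $M\ge\binom{k-5}{t-1}$. Because $M>0$, we have $R(k,t)=2^M$, and \eqref{eq:RL} yields $\Lambda(k,t)\ge2\cdot2^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:hard} and~\ref{prop:converse}, each of the three costs lies between $\Lambda(k,t)/2$ and $O(3^k\Lambda(k,t)^2)$. Now apply Theorem~\ref{thm:lambda}. Factors of $2^{O(k)}$ are absorbed because $B\ge k-1$.
\end{proof}

\section{Weights of Polynomial Threshold Functions}\label{sec:weights}

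We now apply Theorem~\ref{thm:lambda} to threshold weights, using the conventions of \citet{podolskii2013}.

\begin{definition}[Threshold Weight]
A polynomial $u$ with integer coefficients \emph{represents} $F:Q_k\to\{0,1\}$ if $F(w)=\one\{u(w)\ge0\}$ for all $w$. Its \emph{weight} is the sum of the absolute values of its coefficients. Let $W(k,t)$ be the least number such that every function representable in degree at most $t$ has a representation of degree at most $t$ and weight at most $W(k,t)$.
\end{definition}

\begin{theorem}\label{thm:weights}
For $k\ge6$ and $1\le t\le k-2$,
\[
2^{\Omega(B\log(k/\tau))}\le W(k,t)\le2^{O(B\log B)}.
\]
In particular, $W(k,k-s)=k^{\Theta(k^{s-1})}$ for each fixed $s\ge2$, and
\[
2^{\Omega(2^k/\sqrt k)}\le\max_{0\le t\le k}W(k,t)\le2^{O(\sqrt k\,2^k)}.
\]
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(k,t)$. We first show that, for all $0\le t\le k$,
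\begin{equation}\label{eq:WL}
(\Lambda-1)/2\le W(k,t)\le2\cdot6^k\Lambda.
\end{equation}

For the lower bound, we use the passage from ill-conditioned matrices to threshold functions in \citet{hastad1994} and \citet{alonvu1997}. Choose $Z$ and $q$ with $(\Pi_ZF)(q)=\sum_{w\in Z}\lambda_wF(w)$ and $\sum_w|\lambda_w|=\Lambda$. Let $h\in V_{k,t}$ equal $\sgn(\lambda_w)$ at each $w\in Z$. The coefficients of $h$ are rational, so $\one\{h\ge0\}$ is representable in degree at most $t$. Let $u$ be any such representation. Its values are integers, so $\sgn(\lambda_w)(2u(w)+1)\ge1$ on $Z$. Hence
\[
2u(q)+1=\sum_{w\in Z}\lambda_w\,(2u(w)+1)\ge\Lambda.
\]
The weight of $u$ is at least $u(q)$, which gives the lower bound.

For the upper bound, let $u$ represent $F$ in degree at most $t$. Apply Lemma~\ref{lem:margin} to the sign of $2u+1$ to obtain $h$, and round each monomial coefficient of $2^kh$ to a nearest integer. Rounding changes each value by at most $2^{k-1}$, while $|2^kh|\ge2^k$ everywhere. The result therefore represents $F$, and its weight is at most $6^k\Lambda+2^{k-1}$. This proves \eqref{eq:WL}.

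The first claim now follows from Theorem~\ref{thm:lambda}, since $(\Lambda-1)/2\ge\sqrt{\Lambda/2}$ when $\Lambda\ge4$. For $t=k-s$ with $s$ fixed and $k$ large, we have $\tau=s-1$ and $B=\Theta(k^{s-1})$. For the last claim, the largest value of $B$ is $\Theta(2^k/\sqrt k)$, attained at $t=\lfloor k/2\rfloor$. Its upper bound follows from \eqref{eq:WL} and the first part of Proposition~\ref{prop:upper}.
\end{proof}

\section{Conclusions and Future Work}

The Lipschitz guarantee that \citet{derhake2025} obtain from intersections depends on including all of them. If the closure is truncated halfway, even the distance to multiaccuracy has a doubly exponential Lipschitz constant and needs doubly exponentially many samples to audit. Our upper bounds show that the examples here are the worst possible at every level, up to a factor of $O(\min\{t,k-t\})$ in the exponent.

The main open problem is to remove that factor. At the middle level, $\log\Lambda(k,t)$ lies between $\Omega(2^k/\sqrt k)$ and $O(\sqrt k\,2^k)$. A better bound on minors alone cannot improve the upper estimate. The sum in \eqref{eq:gram} has at most $2^{2^k}$ terms, so at this level some minor has absolute value $2^{(1/2-o(1))kB}$. An improvement would have to compare two minors that differ in a single column.

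A second question concerns explicitness. Each use of the Pascal rule involves a translation whose existence we prove by averaging. It would be interesting to find a threshold function that can be evaluated in time $\mathrm{poly}(k)$ and requires weight $2^{2^{k-O(\log k)}}$ at some degree.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:converse}}\label{appx:converse}

\begin{proof}
Let $H:=\{h\in V_{k,t}:\|h\|_\infty\le\Lambda\}$. For a predictor $g$, define
\[
\beta(g):=\max_{h\in H}\E[(\y-g(\x))\,h(c(\x))].
\]
All of the claims will follow from the inequality
\begin{equation}\label{eq:beta}
\dMA_t(g)\le\beta(g).
\end{equation}

\paragraph{Repairing a predictor.}
Let $r(w):=\E[(\y-g(\x))\one\{c(\x)=w\}]$ be the residual of cell $w$. Consider the vectors $r'$ such that each $r'(w)$ lies between $0$ and $r(w)$, and $r-r'$ is orthogonal to $V_{k,t}$. They form a compact set that contains $r$. Choose one that minimizes $\sum_w|r'(w)|$.

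On each nonempty cell $w$, shift the conditional mean of $g$ by $r'(w)/\Pr[c(\x)=w]$. The new mean lies between the conditional means of $g$ and $p^*$, so it belongs to $[0,1]$. We can reach it by mixing $g$ with the constant $0$ or $1$ on that cell, at an $\ell_1$ cost of exactly $|r'(w)|$. The new predictor has residuals $r-r'$, so it is multiaccurate by \eqref{eq:ma}. Hence $\dMA_t(g)\le\sum_w|r'(w)|$.

If $r'=0$, this proves \eqref{eq:beta}. Otherwise, observe that no nonzero vector orthogonal to $V_{k,t}$ is supported within the support of $r'$ and weakly agrees with $r'$ in sign. Subtracting a small multiple of such a vector would contradict minimality. By Gordan's theorem of the alternative, some element of $V_{k,t}$ strictly agrees with $r'$ in sign on the support of $r'$. After adding a small constant, it is also nowhere zero. Lemma~\ref{lem:margin} then provides $h\in H$ with $r'(w)h(w)\ge|r'(w)|$ for all $w$. Therefore
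\[
\sum_w|r'(w)|\le\sum_wr'(w)h(w)=\sum_wr(w)h(w)\le\beta(g),
\]
which proves \eqref{eq:beta}.

\paragraph{The gap and the Lipschitz constant.}
Expanding $h$ in monomials and using Lemma~\ref{lem:margin} gives $\beta(f)\le3^k\Lambda\cdot\wdMA_t(f)$. Hence $\Gap(k,t)\le3^k\Lambda$.

Next, let $g$ be a nearest predictor to $f$ that is multiaccurate under $p$. Under the ground truth $p'$,
\[
\beta(g)=\max_{h\in H}\E[(p'(\x)-p(\x))\,h(c(\x))]\le\Lambda\cdot\ell_1(p,p').
\]
By \eqref{eq:beta} and the triangle inequality, $\dMA_{t,p'}(f)\le\dMA_{t,p}(f)+\Lambda\cdot\ell_1(p,p')$. Exchanging $p$ and $p'$ shows that $\Lip(k,t)\le\Lambda$.

\paragraph{The estimator.}
The function $\beta$ vanishes on multiaccurate predictors. Together with \eqref{eq:beta}, this gives
\[
\dMA_t(f)=\min_g\ \max_{h\in H}\ \E\big[\,|f(\x)-g(\x)|+(\y-g(\x))\,h(c(\x))\,\big],
\]
where $g$ ranges over all predictors. The objective is continuous, convex in $g$, and affine in $h$, and both sets are compact and convex. We may therefore exchange the minimum and the maximum. For fixed $h$, an optimal $g$ equals $1$ where $h\circ c>1$, equals $0$ where $h\circ c<-1$, and equals $f$ elsewhere. Writing $f$ for $f(\x)$ and $h$ for $h(c(\x))$, we obtain
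\begin{equation}\label{eq:dual}
\dMA_t(f)=\max_{h\in H}\ \E\big[(\y-f)h-(1-f)(h-1)_+-f\,(-h-1)_+\big].
\end{equation}
For each $h\in H$, the expectation in \eqref{eq:dual} is a linear combination of the $3\cdot2^k$ statistics
\[
\E[\y\,\one\{c(\x)=w\}],\qquad\E[f\,\one\{c(\x)=w\}],\qquad\E[(1-f)\one\{c(\x)=w\}],
\]
with coefficients of absolute value at most $\Lambda$. Our estimator evaluates \eqref{eq:dual} with these statistics replaced by their empirical means over $m$ samples. Each empirical mean for cell $w$ has variance at most $\Pr[c(\x)=w]/m$. By Cauchy--Schwarz, the expected error of the estimator is at most
\[
3\Lambda\sum_w\sqrt{\Pr[c(\x)=w]/m}\le3\Lambda\sqrt{2^k/m}.
\]
By Markov's inequality, $m\ge81\cdot2^k\Lambda^2/\eps^2$ samples give error at most $\eps$ with probability at least $2/3$. Taking $\eps=1/9$ gives the bound on $\Samp(k,t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{appx:dual}

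\begin{proof}
Let $K_Z$ be the space of functions on $Q_k$ that vanish on $Z$. A set $Z$ is $t$-interpolating exactly when $\R^{Q_k}=V_{k,t}\oplus K_Z$. In that case, $\Pi_Z$ is the projection onto $V_{k,t}$ along $K_Z$, and $\Id-\Pi_Z$ is the projection onto $K_Z$ along $V_{k,t}$. The adjoint of the latter is the projection onto $V_{k,t}^\perp$ along $K_Z^\perp=K_{Z^c}$.

The map $P$ is a self-adjoint involution with $P\chi_G=\chi_{[k]\setminus G}$. It sends $V_{k,t}^\perp$ to $V_{k,k-1-t}$ and preserves $K_{Z^c}$. Hence $P(\Id-\Pi_Z)^*P$ is the projection onto $V_{k,k-1-t}$ along $K_{Z^c}$. This proves the first two claims.

For the last claim, let $|T|=t$ and $|U|=t+1$. Then $[k]\setminus T$ and $[k]\setminus U$ have sizes $k-t$ and $k-1-t$, and
\[
\ip{\Pi_{Z^c}\chi_{[k]\setminus T}}{\chi_{[k]\setminus U}}=\ip{\chi_T}{(\Id-\Pi_Z)\chi_U}=-\ip{\Pi_Z\chi_U}{\chi_T}.
\]
Thus $R(k,k-1-t)\ge R(k,t)$. Replacing $t$ by $k-1-t$ gives the reverse inequality.
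\end{proof}

\end{document}
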